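# THE PRICE OF RANDOM BLOCK SELECTION IN CERTIFIED BLACK-BOX GLOBAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theory of BlackBoxFL rests on a certified partition search that bisects a few blocks of coordinates at a time. When all coordinates are bisected together, the number of surviving cells and the cumulative suboptimality are bounded. Whether this extends to blockwise bisection was left open. We settle the question for the exact-loss partition search in fixed dimension $d$. Our two-sided estimates hold for every objective with a Lipschitz gradient and quadratic growth at interior minimizers.

The survivor count is bounded exactly when the cells have bounded aspect ratio. Suppose instead that each round independently refines a random set of $s<d$ coordinates, each coordinate being equally likely. Then the count is almost surely unbounded, and the cumulative suboptimality is finite but has infinite mean. We determine its exact tail exponent. We also determine the exact rate of the expected certified gap, which for $s\le d/2$ is worse than that of a uniform grid. If each cell draws its own uniformly random set and $d\ge3$, the cumulative suboptimality after $T$ evaluations is almost surely $T\exp(-(\ln\ln T)^{2+o(1)})$. Reshuffling that completes every epoch avoids these losses.

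## 1 INTRODUCTION

Partition methods minimize a black-box function by subdividing its domain and discarding cells whose lower bounds exceed the best value found. Bisecting every coordinate produces $2^d$ children per cell, so it is tempting to bisect only a randomly selected block.

The BlackBoxFL paper (Anonymous, 2026) uses this search as the conceptual basis of a federated zero-order protocol. It proves almost-sure convergence under random block selection (its Corollary 4.5). Its bounds on the survivor count and the cumulative suboptimality (its Theorems B.6 and B.7) require cubical cells. Its Appendix K poses their extension to the anisotropic cells of blockwise refinement as an open problem.

Two lines of work count cells near a minimizer. The *cluster problem* literature shows that second-order lower bounds leave a bounded number of cubes around a nondegenerate minimum (Du & Kearfott, 1994; Wechsung et al., 2014). We borrow its volume argument. *Optimistic optimization* measures the count by a near-optimality dimension, either for well-shaped cells (Munos, 2011) or relative to a given partition (Grill et al., 2015). Csendes & Ratz (1997) study how the choice of bisection direction affects convergence, and Sunkara & Tripathy (2026) adapt the partition to the objective. We know of no earlier determination of the cost of certified search on a random partition.

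Our analysis also draws on probability. Unequal side lengths are known to slow down centered random forests (Biau, 2012; Klusowski, 2021), whose partition is the case $s=1$ of our independent selector. Our power-law tails arise by the Cramér–Lundberg mechanism, developed for random recursions by Kesten (1973) and Goldie (1991).

**Main contributions.** We show that a single statistic of the schedule determines the survivor count up to constants (Theorem 4.2). The lower bound is not an artifact of one pruning formula. If the smoothness constant is overestimated by a factor of five, it holds for every smoothness-based lower bound computed from values and gradients at cell centers (Proposition 4.4). We then obtain sharp results for three selectors (Corollary 4.3, Theorems 5.1 and 5.2).

*Table 1: Behavior under Assumptions 2.1 and 2.2. The constants $\alpha,\beta\in(0,1)$ and $\lambda$ are explicit and do not depend on the objective.*

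| Selector | Survivors | Cumulative suboptimality | Certified gap after $T$ evaluations |
|---|---|---|---|
| Complete reshuffling | bounded | bounded | $e^{-\Theta(T)}$ |
| Shared random | unbounded | finite, tail $\asymp t^{-\alpha}$ | typically $e^{-\Theta(\ln^2T)}$, mean $\asymp T^{-\beta}$ |
| Independent, $d\ge3$ | $\lambda^{n+o(n)}$ at stage $n$ | $Te^{-(\ln\ln T)^{2+o(1)}}$ | does not tend to $0$ |

## 2 PROBLEM FORMULATION

**Objective.** Let $\mathcal C=[0,1]^d$ with $d\ge2$, and let $f$ be the averaged client loss, evaluated exactly. Write $f^*$ for its minimum, $X^*$ for its set of minimizers, and $G=f-f^*$.

**Assumption 2.1** (Smoothness). *The gradient of $f$ is $L$-Lipschitz on $\mathcal C$, and $L$ is known.*

**Assumption 2.2** (Quadratic growth). *There are $\rho,\mu>0$ such that, for every $x^*\in X^*$, the ball $\mathbb B(x^*,\rho)$ lies in $\mathcal C$ and $G(x)\ge\frac\mu2\|x-x^*\|^2$ on it.*

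These follow from the assumptions of the BlackBoxFL paper. We do not need its local convexity. Distinct minimizers are at least $\rho$ apart, so $X^*$ is finite. The gradient vanishes on $X^*$, and compactness gives $\mu_0>0$ such that, with $r=\operatorname{dist}(x,X^*)$,
$$\tfrac{\mu_0}{2}r^2\le G(x)\le\tfrac L2r^2,\qquad \|\nabla f(x)\|\le Lr\qquad(x\in\mathcal C).\tag{1}$$

**Notation.** Put $\kappa=L/\mu\ge1$ and fix one $x^*\in X^*$. The positive constants $c,C$, and those implicit in $\asymp$, may depend on $f$, $L$ and $d$. They never depend on the stage or on the realized schedule.

## 3 THE BLOCKWISE PARTITION METHOD

A cell $Q$ is a closed box with center $x_Q$ and diameter $\delta_Q$. Evaluating it means querying $f$ at $x_Q$ and at $x_Q\pm he_i$ for all $i$. Here $h>0$ is at most half the shortest side of $Q$. With $\widetilde\nabla f$ denoting the central-difference gradient, the BlackBoxFL lower bound is
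$$\mathrm{LB}(Q)=f(x_Q)-\Big(\|\widetilde\nabla f(x_Q)\|+\tfrac{\sqrt d}{2}Lh\Big)\frac{\delta_Q}{2}-\frac L8\delta_Q^2.\tag{2}$$

**Algorithm 1.** Stage $0$ evaluates and retains $\mathcal C$. Stage $n\ge1$ proceeds as follows.

1. Bisect each retained cell along a nonempty set of coordinates supplied by the selector.
2. Evaluate all children. Let $U_n$ be the smallest value observed so far.
3. Retain the children with $\mathrm{LB}(Q)\le U_n$.

**Cost measures.** Let $S_n$ be the number of cells retained at stage $n$, and $T_n$ the number of evaluations through that stage. The *certified gap* is
$$\Gamma_n=U_n-\min_{Q\text{ retained}}\mathrm{LB}(Q).$$
For $T\ge T_0$, let $\Gamma(T)$ be the gap at the last stage completed within $T$ evaluations. The *cumulative suboptimality* $\mathcal R(T)$ is the sum of $G$ over the first $T$ query points. We write $\mathcal R_n$ for the contribution of stage $n$.

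**Selectors.** A schedule is *shared* if, at each stage, all cells use the same coordinates. A *round* is a group of consecutive stages in which no coordinate is bisected twice. Let $1\le s<d$ and $p=s/d$. We consider three selectors.

- **Complete reshuffling.** The schedule is shared, and every round bisects every coordinate.
- **Shared random.** The schedule is shared. The sets bisected in successive rounds are i.i.d., have size $s$, and contain each coordinate with probability $p$.
- **Independent.** Every cell draws its own uniformly random set of $s$ coordinates.

The second selector includes i.i.d. uniform sampling among equal-sized blocks. It also covers the BlackBoxFL schedule, which permutes $B$ blocks each epoch, processes $B_{\rm cap}\le B$ at a time, and drops the remainder. With equal block sizes and ideal randomness, that schedule is complete reshuffling if $B_{\rm cap}$ divides $B$, and shared random otherwise.

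## 4 SURVIVOR COUNTS FOR ANISOTROPIC CELLS

The retained region has the width of a cell's *diameter* in every direction, however thin the cells are.

**Lemma 4.1** (Retention and localization). *Under Assumptions 2.1 and 2.2, the following hold for every selector.*

*(i) If a cell of the unpruned tree satisfies $\operatorname{dist}(x^*,Q)\le\delta_Q/5$, then it is generated and retained, and $\mathrm{LB}(Q)\le f^*-L\delta_Q^2/400$.*

*(ii) Let $P$ be a stage-$n$ cell containing $x^*$. If $\mathrm{LB}(Q)\le U_n$, then all of $Q$ lies within $C\max(\delta_Q,\delta_P)$ of $X^*$.*

For a shared schedule, let $N_i(n)$ count the bisections of coordinate $i$ through stage $n$. Define the *level* and the *imbalance* by
$$m_n=\min_iN_i(n),\qquad Z_n=\sum_{i=1}^d\big(N_i(n)-m_n\big).$$

**Theorem 4.2** (Two-sided count). *Under Assumptions 2.1 and 2.2, every shared schedule satisfies:*

*(a) $S_n\asymp2^{Z_n}$, and stage $n$ uses $\asymp2^{Z_n}$ evaluations;*

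*(b) $\Gamma_n\asymp4^{-m_n}$;*

*(c) $\mathcal R_n\le C2^{Z_n-2m_n}$, and $\mathcal R_n\ge c2^{Z_n-2m_n}$ whenever $Z_n\ge C$;*

*(d) once $m_n$ is large enough, $S_n\le|X^*|\,(10\sqrt\kappa)^d\,2^{Z_n}$. For $f=\frac\mu2\|x-x^*\|^2$, also $S_n\ge\kappa^{d/2}$.*

**Corollary 4.3** (When the cubical guarantees extend). *In the setting of Theorem 4.2, $S_n$ is bounded if and only if $Z_n$ is bounded, and*
$$\mathcal R(\infty)<\infty\iff\sum_n2^{Z_n-2m_n}<\infty.$$
*Complete reshuffling gives $S_n\le|X^*|(20\sqrt\kappa)^d$ eventually, $\mathcal R(\infty)\le C$, and $\Gamma(T)=e^{-\Theta(T)}$.*

*If $N_i(n)/n\to p_i>0$ for every $i$, then certifying a gap $\varepsilon$ takes $\varepsilon^{-D+o(1)}$ evaluations, where*
$$D=\frac{\sum_ip_i-d\min_ip_i}{2\min_ip_i}.$$
*In this case $\mathcal R(\infty)$ is finite if $D<1$ and infinite if $D>1$.*

The earlier bound for cubes was $|X^*|(6\sqrt d\,\kappa+1)^d$. Complete reshuffling thus needs only a base of order $\sqrt\kappa$, and part (d) shows that this order is optimal for Algorithm 1.

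One might hope to remove the factor $2^{Z_n}$ by making the pruning rule aware of the cell's shape, or by pooling observations from neighboring cells. In general neither helps.

**Proposition 4.4** (Arbitrary pruning bounds). *Let Assumption 2.2 hold, and let $\nabla f$ be $L/5$-Lipschitz. Modify Algorithm 1 so that it observes exact values and gradients at cell centers, and nothing else. Replace (2) by any number that lower-bounds $\min_Q\tilde f$ for every $\tilde f$ with $L$-Lipschitz gradient that agrees with all observations so far. Then the lower bounds in Theorem 4.2(a)–(c) hold for every shared schedule.*

## 5 THE COST OF RANDOM BLOCK SELECTION

A given coordinate is skipped with probability $1-p$, while the number of cells is multiplied by $2^s$. The product is never below one:
$$\lambda:=2^s(1-p)\ge\frac{2^s}{s+1}\ge1.\tag{3}$$
Moreover, $\lambda>1$ whenever $d\ge3$. Long runs that miss a coordinate are therefore too expensive to neglect.

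### 5.1 Shared Random Blocks

In this subsection $n$ counts rounds. Let $\alpha$ and $\beta$ be the positive solutions of
$$2^{s\alpha}\big(1-p+p\,2^{-(d+2)\alpha}\big)=1,\qquad 2^{s\beta}\big(1-p+p\,2^{-d\beta-2}\big)=1.\tag{4}$$
Appendix D shows that both are unique and lie in $(0,1)$.

Let $\Sigma$ be the covariance of the vector $(s-d\,\mathbf 1\{i\in J\})_{i\le d}$, where $J$ is the set bisected in one round. Let $W$ be a Brownian motion with covariance $\Sigma$, and put $\tau=\inf\{t:\max_iW_i(t)>1\}$.

**Theorem 5.1** (Shared random selector). *Under Assumptions 2.1 and 2.2:*

*(i) Almost surely,*
$$\limsup_{n\to\infty}\frac{\log_2S_n}{\sqrt{2n\ln\ln n}}=\sqrt{s(d-s)}.$$
*Also, almost surely, $S_n\to\infty$ if $\operatorname{rank}\Sigma\ge3$, and $\liminf S_n<\infty$ otherwise.*

*(ii) For $t\ge1$, $\ \mathbb P(\mathcal R(\infty)>t)\asymp t^{-\alpha}$. Thus $\mathcal R(\infty)$ is almost surely finite and has infinite mean.*

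*(iii) As $T\to\infty$,*
$$\frac{\log_2(1/\Gamma(T))}{(\log_2T)^2}\to2p\,\tau\ \text{ in distribution},\qquad\text{while}\qquad\mathbb E\,\Gamma(T)\asymp T^{-\beta}.$$
*If $p\le1/2$, then $\beta<2/d$.*

*(iv) For every sufficiently small $\varepsilon>0$, the expected number of evaluations needed to certify a gap $\varepsilon$ is infinite.*

Applying (2) on a uniform grid certifies a gap $O(T^{-2/d})$, by the proof of Theorem 4.2(b). For $p\le1/2$, the adaptive search is therefore asymptotically worse in expected certified gap than a nonadaptive grid. This holds for every admissible objective, including convex quadratics. For $d=2$ and $s=1$, the exponents are $\alpha\approx0.879$ and $\beta=\log_2(1+\sqrt3/2)\approx0.900$.

Part (iv) and the lower bounds on the tail and on $\mathbb E\,\Gamma(T)$ use only the lower bounds of Theorem 4.2. They therefore also hold in the setting of Proposition 4.4.

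### 5.2 Independent Blocks

With a shared draw, one unlucky run harms every cell at once. Independent draws might seem to average out this risk. Instead, the cells that keep missing a coordinate form a supercritical branching process, and the failure becomes almost sure.

**Theorem 5.2** (Independent selector). *Let $d\ge3$. Under Assumptions 2.1 and 2.2, almost surely, $\liminf_n\Gamma_n>0$ and*
$$S_n=\lambda^n\exp\big((\ln n)^{2+o(1)}\big),\qquad \mathcal R(T)=T\exp\big(-(\ln\ln T)^{2+o(1)}\big).$$

The exponent $2$ comes from a trade-off. Descending to scale $2^{-k}$ near $x^*$ forfeits a factor $e^{\Theta(k)}$ of branching. By then one coordinate lags by about $\sqrt k$ bisections. These spare bisections can be placed among the remaining stages in about $n^{\sqrt k}$ ways. The two effects balance at $k\approx(\ln n)^2$. Appendix E gives the proof.

## 6 CONCLUSION AND LIMITATIONS

Refining every coordinate infinitely often is enough for convergence, but efficiency depends on the imbalance $Z_n$. Dropping even one random block per epoch turns a bounded cumulative suboptimality into one with infinite mean. Processing the leftover blocks in a short final cycle restores both cubical guarantees.

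Our results concern the conceptual search in fixed dimension. They do not contradict its almost-sure convergence. They say nothing about the accuracy of the implemented BlackBoxFL protocol, which keeps no partition. The gap $\Gamma$ measures what the search can certify, and the incumbent's actual error may be smaller.

We count partition evaluations only. Improving the incumbent by local search leaves the estimates for $S_n$ and $\Gamma_n$ under rule (2) unchanged, and $\mathcal R(\infty)$ in Theorem 5.1 still has infinite mean. Proposition 4.4 does not cover pruning based on samples placed elsewhere in the cells. Theorem 5.2 leaves out the critical case $d=2$.

## AI USE STATEMENT

This paper was written by an AI system. No result relies on a numerical experiment.

## REFERENCES

Anonymous. Communication efficient federated learning via distributed black-box zero order optimization. Submission to ICLR 2027, 2026.

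G. Biau. Analysis of a random forests model. *Journal of Machine Learning Research*, 13, 2012.

T. Csendes and D. Ratz. Subdivision direction selection in interval methods for global optimization. *SIAM Journal on Numerical Analysis*, 34, 1997.

K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 5, 1994.

R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.

C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability*, 1, 1991.

J.-B. Grill, M. Valko, and R. Munos. Black-box optimization of noisy functions with unknown smoothness. In *NeurIPS*, 2015.

H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131, 1973.

J. M. Klusowski. Sharp analysis of a simple model for random forests. In *AISTATS*, 2021.

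R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *NeurIPS*, 2011.

F. Spitzer. *Principles of Random Walk*. Springer, 2nd edition, 1976.

R. Sunkara and A. Tripathy. Adaptive partitioning schemes for optimistic optimization. arXiv:2610.04039, 2026.

A. Wechsung, S. D. Schaber, and P. I. Barton. The cluster problem revisited. *Journal of Global Optimization*, 58, 2014.

## A LEMMA 4.1 PROOF

Write $g=\nabla f(x_Q)$ and $\delta=\delta_Q$. Smoothness gives $\|\widetilde\nabla f(x_Q)-g\|\le\sqrt dLh/2$, and $h\le\delta/(2\sqrt d)$. Hence
$$f(x_Q)-\tfrac12\|g\|\delta-\tfrac38L\delta^2\le\mathrm{LB}(Q)\le f(x_Q)-\tfrac12\|g\|\delta-\tfrac18L\delta^2.\tag{5}$$

**Part (i).** Here $r=\|x_Q-x^*\|\le0.7\delta$. Parametrize the segment from $x^*$ to $x_Q$ by arc length $t$. The derivative of $f$ along it is at most $Lt$, and also at most $\|g\|+L(r-t)$. Integrating the first bound on $[0,r/2]$ and the second on $[r/2,r]$ gives
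$$G(x_Q)\le\tfrac12\|g\|r+\tfrac14Lr^2\le\tfrac12\|g\|\delta+\tfrac{49}{400}L\delta^2.$$
By (5), $\mathrm{LB}(Q)\le f^*-L\delta^2/400$. Every ancestor of $Q$ satisfies the same hypothesis. Since the incumbent is at least $f^*$, none of these cells is pruned.

**Part (ii).** By (i), $P$ is evaluated, so $U_n\le f^*+L\delta_P^2/8$. With $\Delta=\max(\delta_Q,\delta_P)$, inequality (5) gives
$$G(x_Q)\le\tfrac12\|g\|\Delta+\tfrac12L\Delta^2.\tag{6}$$
For $r=\operatorname{dist}(x_Q,X^*)$, (1) now yields $\mu_0r^2\le Lr\Delta+L\Delta^2$. Thus $r\le C\Delta$. ∎

## B THEOREM 4.2 AND COROLLARY 4.3 PROOFS

Put $w=2^{-m_n}$. All stage-$n$ cells have sides $w_i=2^{-N_i(n)}$, volume $w^d2^{-Z_n}$, and diameter $\delta\in[w,\sqrt d\,w]$. From one stage to the next, $m_n$ changes by at most $1$ and $Z_n$ by at most $d$.

**Part (a).** By Lemma 4.1, the retained cells cover $\mathcal C\cap\mathbb B(x^*,\delta/5)$ and lie within $C\delta$ of $X^*$. Their total volume is therefore $\asymp w^d$, so $S_n\asymp2^{Z_n}$. Stage $n$ uses between $S_n$ and $(2d+1)2^dS_{n-1}$ evaluations.

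**Part (b).** Lemma 4.1(i) gives $\Gamma_n\ge L\delta^2/400$. At a retained center, $\|\nabla f\|\le C\delta$ by Lemma 4.1(ii) and (1). Thus (5) gives $\mathrm{LB}\ge f^*-C\delta^2$, while $U_n\le f^*+L\delta^2/8$.

**Part (c).** All queries of stage $n$ lie in cells retained at stage $n-1$, where $G\le Cw^2$. This gives the upper bound.

For the lower bound, let $0<\eta\le1/2$. Since $\min_iw_i/w\le2^{-Z_n/d}$, the number of centers within $\eta w$ of $X^*$ is at most
$$|X^*|\prod_i\Big(1+\frac{2\eta w}{w_i}\Big)\le|X^*|\,2^{Z_n}\,2^{d-1}\big(2^{-Z_n/d}+2\eta\big).$$
For a small constant $\eta$ and $Z_n\ge C$, this is at most $S_n/2$. Every other retained center contributes at least $\mu_0\eta^2w^2/2$.

**Part (d).** When $\delta$ is small, each retained center $x_Q$ lies within $\rho/2$ of a minimizer. Then $x_Q-g/L\in\mathcal C$, where $g=\nabla f(x_Q)$, and the descent lemma gives $\|g\|^2\le2LG(x_Q)$. Consequently $\|g\|\delta/2\le G(x_Q)/2+L\delta^2/4$, and (6) gives $G(x_Q)\le\frac32L\delta^2$.

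By quadratic growth, $Q$ lies within $(\sqrt3+\frac12)\sqrt{\kappa d}\,w$ of $X^*$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $(\sqrt3+\frac12)\sqrt{2\pi e}<10$. Dividing by the cell volume proves the upper bound.

For the quadratic, convexity and (5) give $\mathrm{LB}(Q)\le\min_Qf-L\delta_Q^2/8$. So every cell meeting $\mathbb B(x^*,\sqrt\kappa\,\delta/2)$ is retained, as are its ancestors. For small $\delta$ this ball lies in $\mathcal C$. Each cell fits in a ball of radius $\delta/2$, so $S_n\ge\kappa^{d/2}$. ∎

**Proof of Corollary 4.3.** The first claim is (a). Each stage bisects at least one coordinate, so $dm_n+Z_n\ge n$. The stages with $Z_n<C$ therefore contribute a finite amount to $\sum_n2^{Z_n-2m_n}$, and (c) gives the summability criterion.

Complete reshuffling has $Z_n\le d$ and $m_n=\Theta(n)$, so its claims follow from (a)–(d). Under limiting frequencies, $m_n=(\min_ip_i+o(1))n$ and $Z_n=(2D+o(1))m_n$. Substituting into (a)–(c) proves the rest. ∎

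## C PROPOSITION 4.4 PROOF

Fix a stage $n$, put $w=2^{-m_n}$, and choose $i$ with $N_i(n)=m_n$. Every center observed so far has its $i$th coordinate in $(w/2)\mathbb Z$.

Let $b$ be the $w/2$-periodic $C^1$ function with $b(0)=b'(0)=0$ whose second derivative is $1,-1,-1,1$ on the four quarters of its period. Then $b(w/4)=w^2/64$. The function
$$\tilde f(x)=f(x)-\tfrac45L\,b(x_i)$$
has an $L$-Lipschitz gradient and agrees with all observations through stage $n$.

Choose $a\in[0,1]\cap(w/4+(w/2)\mathbb Z)$ with $|a-x_i^*|\le w/4$. Let
$$Y=\{y\in\mathcal C:\ y_i=a,\ \|y_{-i}-x^*_{-i}\|\le w/8\}.$$
For $y\in Y$,
$$\tilde f(y)-f^*\le\frac L{10}\Big(\frac{w^2}{16}+\frac{w^2}{64}\Big)-\frac{Lw^2}{80}=-\frac{3Lw^2}{640}.$$
Hence no cell meeting $Y$ is pruned through stage $n$, and $\Gamma_n\ge3Lw^2/640$.

The $(d-1)$-dimensional volume of $Y$ is at least $cw^{d-1}$. One cell covers at most $w^{d-1}2^{-Z_n}$ of it, so $S_n\ge c2^{Z_n}$. The proof of the lower bound in (c) used only this count and (1). ∎

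## D THEOREM 5.1 PROOF

A round has at most $d$ stages and changes each $N_i$ by at most one. Theorem 4.2(a)–(c) therefore holds with rounds in place of stages. Put $X_n^i=sn-dN_i(n)$. Then $X_n$ is a centered lattice walk with bounded steps and step covariance $\Sigma$, and
$$Z_n=\max_iX_n^i,\qquad Z_n-2m_n=\max_i\big(sn-(d+2)N_i(n)\big).\tag{7}$$
The classical limit theorems used below can be found in Durrett (2019).

**Step 1 (the exponents).** Define the strictly convex function
$$\varphi(\gamma)=2^{s\gamma}\big(1-p+p\theta2^{-a\gamma}\big),\qquad(a,\theta)\in\{(d+2,1),\ (d,\tfrac14)\}.$$
In the first case, $\varphi(0)=1$ and $\varphi'(0)=-2p\ln2<0$. In the second, $\varphi(0)<1$. In both, $\varphi(1)>\lambda\ge1$. So $\varphi=1$ has a unique positive root $\gamma$, which lies in $(0,1)$ and has $\varphi'(\gamma)>0$. The two roots are $\alpha$ and $\beta$, respectively.

For the second case, $\varphi(2/d)=4^p(1-15p/16)$. Its logarithm is concave in $p$, vanishes at $0$, and equals $\ln(17/16)$ at $1/2$. Hence $\beta<2/d$ for $0<p\le1/2$.

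**Step 2 (a tail estimate).** Fix $i$ and put $V_n=sn-aN_i(n)$. At each step where $N_i$ increases, kill the walk independently with probability $1-\theta$. Let $Y$ be the sum, and $Y^*$ the supremum, of $2^{V_n}$ over the times $n\ge0$ at which it is alive. We claim that
$$ct^{-\gamma}\le\mathbb P(Y^*>t)\le\mathbb P(Y>t)\le Ct^{-\gamma}\qquad(t\ge1).\tag{8}$$

We use the classical exponential change of measure. Under $\widetilde{\mathbb P}$, let the walk take the steps $s$ and $s-a$ with probabilities $(1-p)2^{s\gamma}$ and $p\theta2^{(s-a)\gamma}$, without killing. Its drift is $\varphi'(\gamma)/\ln2>0$. For an event $A$ determined by the first $n$ steps,
$$\mathbb P(A,\text{ alive at }n)=\widetilde{\mathbb E}\big[2^{-\gamma V_n};A\big].$$
The tilted walk exceeds $\log_2t$ almost surely, with overshoot at most $s$. Summing over the first crossing time gives
$$2^{-s\gamma}t^{-\gamma}\le\mathbb P(Y^*>t)\le t^{-\gamma}.$$
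The tilted walk is transient, so its expected number of visits to any integer is at most $C$. Since $\gamma<1$,
$$\mathbb E\sum_{n\text{ alive}}2^{V_n}\mathbf 1\{2^{V_n}\le t\}\le C\sum_{z\in\mathbb Z,\ z\le\log_2t}2^{(1-\gamma)z}\le Ct^{1-\gamma}.$$
Markov's inequality gives $\mathbb P(Y>t,\,Y^*\le t)\le Ct^{-\gamma}$, which proves (8).

**Step 3 (part (i)).** Each $X^i$ has step variance $s(d-s)$. The law of the iterated logarithm, (7) and Theorem 4.2(a) give the stated limit superior.

The coordinates of $X_n$ sum to zero, so $Z_n\le\|X_n\|_\infty\le(d-1)Z_n$. A centered lattice walk with bounded steps is recurrent if its steps span at most two dimensions, and transient otherwise (Spitzer, 1976). This proves the dichotomy.

**Step 4 (part (ii)).** Take $(a,\theta)=(d+2,1)$, and let $Y_i,Y_i^*$ be the variables of Step 2 for coordinate $i$. By (7) and Theorem 4.2(c), $\mathcal R(\infty)\le C\sum_iY_i$.

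Conversely, if $Y_1^*>t$, some round has $Z_n\ge Z_n-2m_n>\log_2t$. For large $t$, that round costs at least $ct$. Now apply (8).

**Step 5 (part (iii)).** Let $n(T)$ be the last round completed within $T$ evaluations. Theorem 4.2 gives
$$\Gamma(T)\asymp4^{-m_{n(T)}},\qquad T_n\asymp\sum_{j\le n}2^{Z_j},\qquad T_{n+1}\le CT_n.\tag{9}$$

*Limit law.* Let $\sigma(z)=\min\{n:Z_n>z\}$. For $t>0$, the variable $\max_i\sup_{v\le t}W_i(v)$ has no atoms. Donsker's theorem therefore gives $\sigma(z)/z^2\to\tau$ in distribution. For large $u=\log_2T$, (9) yields
$$\min\{\sigma(u-4\log_2u)-1,\lfloor u^3\rfloor\}\le n(T)\le\sigma(u+C).$$
Thus $n(T)/u^2\to\tau$ in distribution. Since $m_n/n\to p$ almost surely, the limit law follows.

*Mean.* Let $K$ be independent of the schedule, with $\mathbb P(K\ge k)=4^{-k}$ for integers $k\ge0$. Then
$$\mathbb E\,\Gamma(T)\asymp\mathbb P(m_{n(T)}\le K).$$
Declare $X^i$ alive while $N_i(n)\le K$. This is the killed walk of Step 2 with $(a,\theta)=(d,\frac14)$. Define $Y_i,Y_i^*$ accordingly.

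If $m_{n(T)}\le K$, then at each time $j\le n(T)$ a walk attaining $Z_j$ is alive. By (9), $T\le C\sum_iY_i$.

Conversely, suppose $Y_1^*>CT$ for a large enough $C$. Then some round $j$ with $N_1(j)\le K$ needs more than $T$ evaluations, so $m_{n(T)}\le K$. By (8), $\mathbb E\,\Gamma(T)\asymp T^{-\beta}$.

**Step 6 (part (iv)).** With probability $(1-p)^n$, coordinate $1$ is missed in the first $n$ rounds. On this event the gap stays above a constant $c$, and round $n$ uses at least $c2^{sn}$ evaluations. For $\varepsilon<c$, the expected total is at least $c\sum_n\lambda^n=\infty$. ∎

## E THEOREM 5.2 PROOF

Label every cell of the unpruned tree with its random coordinate set. Let $N_i(Q)$ count the bisections of coordinate $i$ leading to $Q$, and call $\min_iN_i(Q)$ its level. Every depth-$n$ cell has volume $2^{-sn}$.

Let $P_0\supset P_1\supset\cdots$ be the cells containing $x^*$, with a fixed rule for ties. Their labels are i.i.d., so $\delta_{P_n}=2^{-pn+o(n)}$ almost surely. Fix $\eta\in(0,1/10)$. Constants may now depend on $\eta$.

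**Step 1 (upper bound on the count).** By Lemma 4.1(ii), retained cells with $\delta_Q\le\delta_{P_n}$ lie within $C\delta_{P_n}$ of $X^*$. By volume, there are at most $2^{o(n)}$ of them. Every other retained cell of level $k$ lies in
$$\mathcal N_k=\{x\in\mathcal C:\operatorname{dist}(x,X^*)\le C2^{-k}\}.$$
Let $Y_{n,k}$ count the depth-$n$, level-$k$ cells of the unpruned tree contained in $\mathcal N_k$. It vanishes unless $n\ge k/p$. We claim that almost surely, for some finite random $A$,
$$Y_{n,k}\le\lambda^{n-k/p}\,n^{A(1+k^{1/2+\eta})}\qquad(n\ge2,\ k\ge0).\tag{10}$$

Consider the descendants of a cell after $g$ generations in which a given coordinate is bisected at most $b$ times. Their expected number is
$$\lambda^g\sum_{a\le b}\binom ga\Big(\frac p{1-p}\Big)^a\le\lambda^g(1+dg)^b.\tag{11}$$

For $k\ge1$, put $u=k^{1/2+\eta}$ and $t=\lfloor(k-u)/p\rfloor$. Cover $\mathcal N_k$ by at most $C$ dyadic cubes of side $2^{-k}$. In each cube, fix a point with irrational coordinates. Each count $N_i$ of the depth-$t$ cell containing that point is $\mathrm{Bin}(t,p)$.

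Let $H_k$ be the event that all these counts lie in $[k-3u,k]$. Hoeffding's inequality gives $\mathbb P(H_k^c)\le Ce^{-ck^{2\eta}}$. So almost surely $H_k$ holds for all large $k$.

On $H_k$, each of these depth-$t$ cells contains its whole cube. Every cell counted by $Y_{n,k}$ therefore descends from one of them, with some coordinate bisected at most $3u$ further times. The event $H_k$ is determined by the labels above depth $t$. Hence (11) gives
$$\mathbb E[Y_{n,k}\mathbf 1_{H_k}]\le C\lambda^{n-t}(1+dn)^{3u}\le\lambda^{n-k/p}n^{Cu}.$$
Applied at the root, (11) also gives $\mathbb EY_{n,k}\le\lambda^nn^{C(k+1)}$.

By Markov's inequality, each variable exceeds $n^3$ times its bound with probability at most $n^{-3}$. These probabilities are summable over all pairs $k\le n$, so there are almost surely finitely many exceptions. Use the second bound for $k=0$ and for the finitely many $k$ where $H_k$ fails. This proves (10).

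The maximum over $k$ of $Ak^{1/2+\eta}\ln n-(k/p)\ln\lambda$ is $O((\ln n)^{2/(1-2\eta)})$. Summing (10) over $k$, and letting $\eta\to0$ along a sequence, gives
$$S_n\le\lambda^n\exp\big((\ln n)^{2+o(1)}\big).\tag{12}$$

**Step 2 (subtrees that are never pruned).** The descendants of a cell in which coordinate $i$ is never bisected form a Galton–Watson process $(M_g)$. Each individual has $2^s$ children with probability $1-p$, and none otherwise. Since $\lambda>1$, the martingale $M_g/\lambda^g$ is bounded in $L^2$, and its limit has mean one. So there is $c_0>0$ such that, with positive probability,
$$M_g\ge c_0\lambda^g\quad\text{for all }g\ge0.\tag{13}$$

Put $t=2^l$ and $j=\lfloor t^{1/2-\eta}/2\rfloor$. For $i\ne i'$, the difference $N_i(P_t)-N_{i'}(P_t)$ is a sum of $t$ centered, bounded, nondegenerate i.i.d. variables. By the Berry–Esseen theorem, its absolute value is below $2j$ with probability $O(t^{-\eta})$. This is summable in $l$. So almost surely, for all large $l$, the least-bisected coordinate $i$ of $P_t$ trails every other by at least $2j$.

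Fix $i'\ne i$ and an $s$-set $J$ containing $i'$ but not $i$. Make one attempt from each cell $P_{t+2v}$, for $0\le v<l$:

- Choose a closed quarter of its $i'$-side that misses $x^*_{i'}$.
- Require that this cell, and a prescribed child lying over that quarter, both have label $J$.
- Let $Q$ be a prescribed grandchild over that quarter, and require (13) for $Q$ and coordinate $i$.

An attempt inspects no label in the subtree rooted at $P_{t+2v+2}$. Given the earlier attempts, each therefore succeeds with probability at least $c$. By Borel–Cantelli, almost surely some attempt succeeds for every large $l$. Its cell $Q\subset P_t$ has depth $t'\le t+2l$ and misses $x^*$, and its $i$-side contains $x_i^*$.

Call a descendant of $Q$ *good* if its $i$-side contains $x_i^*$ and coordinate $i$ has been bisected at most $j$ times below $Q$. A good cell has diameter at least $2^{-N_i(P_t)-2l-j}$. Its distance from $x^*$ is at most $\sqrt d\,2^{-N_i(P_t)-2j}$. For large $l$ we have $2^{j-2l}\ge5\sqrt d$, so Lemma 4.1(i) applies and every good cell is retained.

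Fix one such $Q$ with $\delta_{P_t}<\rho$. It contains no minimizer, so $\min_QG>0$. Its descendants counted in (13) have diameter bounded below. Hence, almost surely,
$$\liminf_n\Gamma_n>0,\qquad\liminf_n\lambda^{-n}\mathcal R_n>0.\tag{14}$$

**Step 3 (lower bound on the count).** Given a large $n$, let $t=2^l$ be the largest power of two not exceeding $(\ln n)^{2-5\eta}$. Take $j$, $Q$ and $t'$ from Step 2, and put
$$\ell=\lfloor n/(2j)\rfloor,\qquad g_0=n-t'-j\ell\ge n/3.$$
After $g_0$ generations without bisecting $i$, the cell $Q$ has at least $c_0\lambda^{g_0}$ descendants. Follow these through $j$ phases of $\ell$ generations. In each phase, keep the descendants in which $i$ is bisected exactly once, taking a prescribed half that contains $x_i^*$. All kept cells are good.

Let $V$ be the number of descendants kept from one cell in one phase. Then
$$\mathbb EV=\ell\,p\,2^{s-1}\lambda^{\ell-1}.$$
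Split $V$ according to the generation $a$ in which $i$ is bisected. Minkowski's inequality gives
$$\|V\|_2\le\sum_{a=1}^\ell2^s\|M_{a-1}\|_2\|M_{\ell-a}\|_2\le C\ell\lambda^\ell\le C\,\mathbb EV.$$
By Chebyshev's inequality, a phase starting from $M$ cells multiplies their number by at least $\mathbb EV/2\ge1$, except with probability $C/M$.

To avoid conditioning on (13), apply this estimate to the grandchild produced by each of the $l$ attempts, successful or not. The probability that one of them has at least $c_0\lambda^{g_0}$ descendants at generation $g_0$ and then suffers a failed phase is at most $Clj\lambda^{-n/3}$. This is summable in $n$. Almost surely, for all large $n$,
$$S_n\ge c_0\lambda^{n-t'}(c\ell)^j.$$
Here $j\ln(c\ell)\ge c(\ln n)^{2-9\eta/2}$, whereas $t'=O((\ln n)^{2-5\eta})$. Letting $\eta\to0$ and using (12), we obtain
$$S_n=\lambda^n\exp\big((\ln n)^{2+o(1)}\big).\tag{15}$$

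**Step 4 (cumulative suboptimality).** Each retained cell receives exactly $2^s(2d+1)$ queries in the next stage. So $T_n$ also has the form (15), and $T_{n+1}\le CT_n$. If $T_n\le T<T_{n+1}$, then $\ln\ln T=\ln n+O(1)$, and (14) gives
$$\mathcal R(T)/T\ge\exp\big(-(\ln n)^{2+o(1)}\big).$$

For the reverse inequality, fix $\zeta\in(0,1)$ and put $K_n=(\ln n)^{2-\zeta}$. Applying (10) with $\eta=\zeta/16$ gives, for large $n$,
$$\sum_{k\le K_n}Y_{n,k}\le\lambda^n\exp\big((\ln n)^{2-\zeta/4}\big).$$
By (15), this is eventually at most $e^{-K_n}S_n$. By Step 1, all other retained cells lie within $C2^{-K_n}$ of $X^*$, where $G\le C4^{-K_n}$. The average of $G$ over the queries of stage $n+1$ is therefore at most $Ce^{-K_n}$.

The stages up to $n/2+1$ account for a fraction $\lambda^{-n/2+o(n)}$ of the first $T$ queries. Hence
$$\mathcal R(T)/T\le\lambda^{-n/2+o(n)}+C\exp\big(-(\ln(n/2))^{2-\zeta}\big).$$
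Letting $\zeta\to0$ along a sequence completes the proof. ∎
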